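\documentclass[10pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,fullpage,framed}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Identifiability of a Sample from its Fr\'echet Function in Dynamic Time Warping Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph*{Abstract.}
In a Euclidean space, the Fr\'echet function of a sample retains only its mean and variance. We show that under dynamic time warping (DTW) it retains the entire sample, provided that the time series have length at least three in the univariate and at least four in the multivariate case. Both thresholds are sharp. For distributions of time series of bounded length, an inversion formula recovers the joint law of all elements but the first and the last. Consequently, after padding, DTW distances to reference series of length at most $n+1$ are universal features for time series of length at most $n$. Reference series of length at most $n-1$ do not suffice.

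\begin{framed}
\begin{small}
\tableofcontents
\end{small}
\end{framed}

\section{Introduction}

Time series that record the same process at different speeds are commonly compared by the DTW distance $\delta$ \cite{Sakoe}. A sample $x^{(1)},\dots,x^{(N)}$ is then summarized through its Fr\'echet function
\[
F(z)=\frac1N\sum_{k=1}^N\delta\big(z,x^{(k)}\big)^2 .
\]
Jain and Schultz \cite{JS} studied $F$ under general loss functions, both on all time series and in the restricted form $F_m$, where $z$ has length $m$. They gave conditions under which minimizers exist. Other work concerns heuristics \cite{Petitjean,SJ}, exact algorithms \cite{Brill}, hardness \cite{Bulteau}, and approximation \cite{Buchin}.

These works treat $F$ as an objective to be minimized. We ask how much of the sample it remembers: \emph{can two different samples have the same Fr\'echet function?} In a Euclidean space this happens all the time, because $F(z)=|z-\bar x|^2+F(\bar x)$, where $\bar x$ is the arithmetic mean. Since DTW is designed to discard information, one might expect it to remember even less.

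Three lines of research come close to this question.
\begin{enumerate}
\itemsep0em
\item Lyons \cite{Lyons} showed that, in a metric space of negative type, expected distances determine a distribution if and only if the space has strong negative type. No power of $\delta$ is of negative type. Otherwise the time series $(0)$ and $(0,0)$, which are at distance zero, would be equally far from $(1)$.
\item Hu et al.\ \cite{Hu} and subsequent work \cite{Recovery} recover one binary sequence from its DTW distances to query sequences. This is the case $N=1$, and the aim there is to use few queries. For $N>1$, only a sum of distances is observed, and each summand has its own unknown alignment.
\item DTW distances to reference series are used as features \cite{Kate}. Wu et al.\ \cite{Wu} draw short reference series at random. They prove that the resulting kernel is positive semidefinite and that its Monte Carlo approximation converges. This leaves open whether the kernel distinguishes different distributions. Its mean embedding is precisely the Fr\'echet function.
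\end{enumerate}

Our first result is the Identification Theorem. For time series of length at most $n$, the functions $F_1,\dots,F_{n+1}$ determine the sample, whatever its size, apart from members of length at most two (univariate) or three (multivariate). Examples show that these exceptions are needed. The second result is an Inversion Theorem for distributions. The third result shows that arguments shorter than the data cannot determine a distribution. To our knowledge, these are the first identifiability results for samples and distributions under DTW.

One implication is that the kernel of \cite{Wu} distinguishes all distributions of time series of length at most $n$, once the data are padded and reference series of length up to $n+1$ are admitted. With reference series shorter than $n$, it cannot do so.

Section 2 presents the results and Section 3 lists what remains open. The proofs are collected in the appendix.

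\section{Identifiability via Restricted Fr\'echet Functions}\label{sec:results}

After fixing the setting, this section treats samples, then distributions, and finally the length of the arguments required.

\paragraph*{Notations.}
Let $[n]=\{1,\dots,n\}$ and $u_+=\max(u,0)$. The Euclidean norm and inner product are $|\cdot|$ and $\ip{\cdot}{\cdot}$.

\subsection{The Dynamic Time Warping Distance}

We consider time series $x=(x_1,\dots,x_n)$ of length $\ell(x)=n$ with elements in $\R^d$. They form the space $\T_n=\R^{dn}$. We write $\T_{\le n}$ for the disjoint union of $\T_1,\dots,\T_n$ and $\T$ for the union of all $\T_n$.

A \emph{warping path} $P$ between $z\in\T_m$ and $x\in\T_n$ leads from $(1,1)$ to $(m,n)$ by steps $(1,0)$, $(0,1)$, and $(1,1)$. It \emph{aligns} $z_i$ with $x_j$ if $(i,j)\in P$. We set
\[
c_P(z,x)=\sum_{(i,j)\in P}|z_i-x_j|^2,\qquad D(z,x)=\min_P c_P(z,x),\qquad \delta=\sqrt D .
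\]
Thus $\delta$ is the Euclidean DTW distance of \cite{JS}. A path that attains the minimum is \emph{optimal}.

\subsection{Fr\'echet Functions}

A \emph{regular loss} is a function $h:[0,\infty)\to\R$ with a continuous positive derivative on $(0,\infty)$. Examples are $h(u)=u^2$ for means and $h(u)=u$ for medians.

\begin{definition}
A \emph{weighted sample} consists of time series $x^{(1)},\dots,x^{(N)}$ and weights $w_1,\dots,w_N>0$. Its \emph{Fr\'echet function} for the loss $h$ is
\[
F:\T\to\R,\qquad z\mapsto\sum_{k=1}^N w_k\,h\big(\delta(z,x^{(k)})\big).
\]
The \emph{total weight} of $x\in\T$ is the sum of all $w_k$ with $x^{(k)}=x$.
\end{definition}

We call the argument $z$ a \emph{probe} and write $F_m$ for the restriction of $F$ to $\T_m$. For the squared loss, $F_m$ is piecewise quadratic. The next example indicates that information about individual time series is located where the pieces meet.

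\begin{example}
Let $d=1$, $x\in\T_3$, $z_1<z_2$, and $\theta=(z_1+z_2)/2$. Then
\[
D(z,x)=(z_1-x_1)^2+(z_1-x_2)^2+(z_2-x_3)^2-2(z_2-z_1)(x_2-\theta)_+ .
\]
For a sample from $\T_3$, the function $F_2$ therefore has a corner whenever $\theta$ passes the middle element of a sample time series.
\end{example}

\subsection{The Identification Theorem}

We define $n_0=3$ if $d=1$ and $n_0=4$ if $d\ge2$.

\begin{theorem}[Identification Theorem]\label{thm:id}
Let $F$ and $F'$ be the Fr\'echet functions of two weighted samples from $\T_{\le n}$ for the same regular loss. If $F_m=F'_m$ for all $m\le n+1$, then every time series of length at least $n_0$ has the same total weight in both samples.
\end{theorem}

We add three observations.

\paragraph*{\textmd{1.}} There is no assumption of general position. The samples may differ in size, mix lengths, and contain time series at distance zero from each other, such as $(0,0,1,1)$ and $(0,1,1,1)$.

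\paragraph*{\textmd{2.}} The functions $h(\delta(\cdot,x))$ with $\ell(x)\ge n_0$ are linearly independent. By comparison, the squared Euclidean distance functions on $\R^q$ span a space of dimension $q+2$.

\paragraph*{\textmd{3.}} For $N$ time series of length $n\ge n_0$, the Reduction Theorem of \cite{JS} locates a mean among the lengths up to $N(n-2)+2$. Theorem \ref{thm:id} shows that the lengths up to $n+1$ already determine $F$ on all of $\T$, and hence all means.

\medskip

The threshold $n_0$ cannot be lowered.

\begin{proposition}\label{prop:sharp}
Let $h(u)=u^2$ and $n<n_0$. Then there are two disjoint, uniformly weighted samples from $\T_n$ whose Fr\'echet functions agree on all of $\T$.
\end{proposition}

\subsection{The Inversion Theorem}

Fix $p\ge1$. By a \emph{measure} we mean a finite signed Borel measure $\mu$ on some $\T_{\le n}$ with $\int|x|^p\,d|\mu|<\infty$. A \emph{distribution} is a probability measure of this kind. We define
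\[
F^\mu(z)=\int\delta(z,x)^p\,d\mu(x).
\]
The \emph{interior} of a time series $x$ of length $\ell\ge3$ is $(x_2,\dots,x_{\ell-1})$. Let $\mu^\circ$ be obtained by restricting $\mu$ to lengths at least three and mapping each time series to its interior.

For unit vectors $s_1,\dots,s_m\in\R^d$ and $t\in\R^m$, consider the probes $z^R(t)=\big((R+t_i)s_i\big)_{i\in[m]}$ and put
\begin{equation}\label{eq:Lambda}
\Lambda(t)=\lim_{R\to\infty}\frac{F^\mu(z^R(t))-F^\mu(z^R(0))}{p\,R^{p-1}},
\qquad
S_l(x)=\sum_{j=2}^l\ip{s_j-s_{j-1}}{x_j}.
\end{equation}

\begin{theorem}[Inversion Theorem]\label{thm:inv}
The limit in \eqref{eq:Lambda} exists for every measure. For $n\ge3$, the following statements hold:
\begin{enumerate}
\item If $\mu$ is a distribution on $\T_n$ and $m=n-1$, then
\[
\mu\{x: S_l(x)\le t_l\text{ for }2\le l\le m\}=n^{1-p/2}\,\partial_1^-\Lambda(0,t_2,\dots,t_m)-1,
\]
where $\partial_1^-$ is the left derivative with respect to $t_1$.
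\item If $\mu$ is a measure on $\T_{\le n}$, then $F^\mu_2,\dots,F^\mu_{n-1}$ determine $\mu^\circ$.
\end{enumerate}
\end{theorem}

For $d=1$ and $s_i=(-1)^i$, the $S_l$ are twice the alternating partial sums of the interior. They form a coordinate system, and the formula gives their joint distribution function.

To include the first and last element, we use the \emph{padded} time series $\hat x=(0,x_1,\dots,x_\ell,0)$, whose interior is $x$. By Theorem \ref{thm:inv}, the values of
\[
\hat F^\mu(z)=\int\delta(z,\hat x)^p\,d\mu(x)
\]
on $\T_{\le n+1}$ determine every measure $\mu$ on $\T_{\le n}$ completely.

\subsection{Short Probes and Random Warping Series}

The length $n+1$ in the last statement is optimal up to one.

\begin{theorem}\label{thm:short}
Let $n\ge2$ and let $U\subseteq\T_n$ be open and non-empty. There are distributions $\mu\ne\mu'$ with smooth densities supported in $U$ such that $F^\mu=F^{\mu'}$ on $\T_{\le n-1}$. The same statement holds for $\hat F$ in place of $F$.
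\end{theorem}

Let $Z$ be a random probe whose length is uniform on $[M]$ and whose elements are independent standard Gaussian vectors. Consider the kernels
\[
\kappa(x,y)=\E\big[\delta(Z,x)^p\,\delta(Z,y)^p\big],\qquad \hat\kappa(x,y)=\kappa(\hat x,\hat y).
\]
For $p=2$, the first is the random warping series kernel \cite{Wu} with squared Euclidean local cost and no warping window. A kernel is \emph{characteristic} if its double integral with respect to $\mu-\mu'$ is positive for all distributions $\mu\ne\mu'$.

\begin{corollary}\label{cor:kernel}
Let $B\subseteq\T_{\le n}$ be compact, and let $V\subseteq C(B)$ be the span of the functions $x\mapsto\delta(z,\hat x)^p$ with $z\in\T_{\le M}$.
\begin{enumerate}
\itemsep0em
\item If $M\ge n+1$, then every Gram matrix of $\kappa$ on distinct time series with lengths between $n_0$ and $n$ is non-singular.
\item If $M\ge n+1$, then $\hat\kappa$ is characteristic on $\T_{\le n}$ and $V$ is uniformly dense in $C(B)$.
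\item If $M\le n-1$, then neither $\kappa$ nor $\hat\kappa$ is characteristic on $\T_n$. Moreover, $V$ is not dense if $B$ contains a non-empty open subset of $\T_n$.
\end{enumerate}
\end{corollary}

\section{Conclusion}

Under DTW, the Fr\'echet function is a complete description of a sample, except for very short time series. After padding, it also determines a distribution of time series of bounded length, much as a characteristic function does. Three questions remain open. We do not know whether padding can be dropped for general distributions on $\T_n$ with $n\ge n_0$, as it can for samples. We do not know whether Theorem \ref{thm:inv} extends to unbounded lengths. Finally, Corollary \ref{cor:kernel} leaves the single value $M=n$ undecided.

\appendix
\section{Theory of Probes}

We first describe the corners of $D$ and construct probes at which a single member of a finite set has a corner. Isolating a corner is the usual way to prove linear independence of ReLU units, see e.g.\ \cite{He}. The difficulty here is that different time series can share corners. We then study distant probes and short probes, and finally derive the results of Section \ref{sec:results}.

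\subsection{Corners and Relations}

For a given path, let $\deg i$ be the number of elements aligned with $z_i$. For a fixed time series $y$ and probes of bounded length, we have
\begin{equation}\label{eq:expand}
c_P(z,y)=\sum_i(\deg i)\,|z_i|^2-2\sum_{(i,j)\in P}\ip{z_i}{y_j}+O(1).
\end{equation}
Thus it is expensive to align a large element of the probe more than once.

If a $(1,0)$-step and a $(0,1)$-step are adjacent, the point between them can be deleted without increasing the cost. Hence $D$ is the minimum over the paths without such points, which are called \emph{compact} in \cite{JS}.

\begin{lemma}\label{lem:compact}
Let $\ell(z)=m\ge2$ and $\ell(y)\le3$. A compact path has $\deg i=1$ for all $i$, with two exceptions when $\ell(y)=3$. One aligns $z_1$ with $y_1,y_2$ and all other $z_i$ with $y_3$. The other is its mirror image.
\end{lemma}

\begin{proof}
A maximal run of $(0,1)$-steps at $z_i$ is preceded by a diagonal step unless $i=1$, and followed by one unless $i=m$. Only $\ell(y)-1\le2$ steps advance in $y$. So such a run forces $\ell(y)=3$ and $i\in\{1,m\}$, and it determines the path.
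\end{proof}

Fix a regular loss $h$ and put $g(u)=h(\sqrt u)$.

\begin{definition}
A \emph{relation of order $n$} is a finite non-empty set $\Y\subset\T$ of maximal length $n$, together with coefficients $a_y\ne0$, such that $\sum_{y\in\Y}a_y\,g(D(z,y))=0$ for all $z\in\T_{\le n+1}$. We write $\Y_n=\Y\cap\T_n$.
\end{definition}

To \emph{vary $z_i$ in direction $u$} means to replace $z_i$ by $z_i+\varepsilon u$. The \emph{jump} $J_y$ is the left minus the right derivative of $D(z,y)$ at $\varepsilon=0$. Since $D$ is a minimum of finitely many polynomials, $J_y$ is the difference between the largest and the smallest value of
\[
2\sum_{j:\,(i,j)\in P}\ip{u}{z_i-y_j}
\]
over the optimal paths $P$.

\begin{lemma}\label{lem:jump}
Consider a relation of order $n$ and a probe $z\in\T_{\le n+1}$ with $D(z,y)>0$ for all $y\in\Y$. Then
\begin{equation}\label{eq:jump}
\sum_{y\in\Y}a_y\,g'(D(z,y))\,J_y=0 .
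\end{equation}
In particular, it is impossible that exactly one jump is non-zero.
\end{lemma}

\begin{proof}
Subtract the two one-sided derivatives of the relation, and recall that $a_y\neq0$ and $g'>0$.
\end{proof}

\subsection{Isolating a Corner}

In this section, the positivity assumption of Lemma \ref{lem:jump} always holds, because each probe has an element that occurs in no member of $\Y$.

\begin{lemma}\label{lem:flat}
In a relation of order $n\ge3$, some $x\in\Y_n$ satisfies $x_1\ne x_2$ or $x_{n-1}\ne x_n$.
\end{lemma}

\begin{proof}
Otherwise the members of $\Y_n$ have distinct interiors. Let $m=n-1$. For $s_2,\dots,s_m\in\R^d$, put $s_1=-s_m$ and
\[
L_y(s)=\sum_{j=2}^m\ip{s_j-s_{j-1}}{y_j}\qquad(y\in\Y_n).
\]
The differences $s_j-s_{j-1}$ can be prescribed arbitrarily, so these linear forms are distinct. We choose $s$ such that their values are distinct and $0<|s_m|<|s_i|$ for $1<i<m$. Fix $x\in\Y_n$ and set
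\[
z_i=Rs_i+\tau s_m,\qquad \tau=\frac{L_x(s)}{2|s_m|^2},
\]
with $R$ large. We vary $z_1$ in direction $s_1$.

If $\ell(y)\le m$, then by \eqref{eq:expand} every optimal path has all degrees equal to one. Hence $J_y=0$. If $\ell(y)=n$, some degree must exceed one, and only two paths can be optimal. The path $P_1$ has $\deg 1=2$, the path $P_m$ has $\deg m=2$, and all other degrees are one. We have
\[
c_{P_m}-c_{P_1}=|z_m|^2-|z_1|^2-2\sum_{j=2}^m\ip{z_j-z_{j-1}}{y_j}=2R\,\big(L_x(s)-L_y(s)\big).
\]
So $J_y=0$ for $y\ne x$, whereas $J_x=2|\ip{s_1}{z_1-x_2}|>0$. This contradicts Lemma \ref{lem:jump}.
\end{proof}

\begin{lemma}\label{lem:main}
Suppose that a relation of order $n\ge3$ contains an $x\in\Y_n$ with $x_1\ne x_2$. Then $n=3$, and some $y\in\Y_3$ satisfies $y_1\ne y_2$ and $y_2\ne y_3$.
\end{lemma}

\begin{proof}
If the assertion fails, one of the following cases occurs.

\smallskip\noindent
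\emph{Case I:} Every $y\in\Y_n$ with $y_1\ne y_2$ has $y_{n-1}=y_n$. We set $r=n$.

\smallskip\noindent
\emph{Case II:} We have $n\ge4$, and $x$ can be chosen such that also $x_{n-1}\ne x_n$. We set $r=n-1$.

\smallskip
In both cases $r\ge3$. Let $\K$ be the set of all $y\in\Y_n$ that agree with $x$ in the first $r-1$ elements. In Case I, we have $\K=\{x\}$. Below, $\ell$ stands for $\ell(y)$. Time series of length one have no jumps and are ignored. The proof has five steps.

\paragraph*{\textmd{1.}} We construct the first $r$ elements of the probe. Put $\alpha_y=2\ip{u}{y_1-y_2}$. By choosing $u$ outside finitely many hyperplanes and rescaling, we obtain
\[
\alpha_x=1,\qquad \alpha_y=0\Rightarrow y_1=y_2,\qquad \alpha_y=1\Rightarrow y_1-y_2=x_1-x_2 .
\]
For $y\in\Y_n$, the linear form
\[
L_y(s)=\sum_{i=3}^{r-1}\ip{s_i}{y_i-y_{i-1}}-\ip{s_r}{y_{r-1}}
\]
in $s=(s_3,\dots,s_r)$ determines $y_2,\dots,y_{r-1}$. Again avoiding hyperplanes and rescaling, we choose $s$ with three properties: $1=|s_r|<|s_i|$ for $3\le i<r$; distinct forms $L_y$ take distinct values; and $\ip{s_r}{\cdot}$ is injective on the set of elements occurring in $\Y$. Then
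\begin{equation}\label{eq:class}
y\in\Y_n,\quad\alpha_y=1,\quad L_y(s)=L_x(s)\qquad\Longrightarrow\qquad y\in\K .
\end{equation}
For large $R$, we set
\[
z_1=R^2u,\qquad z_2=\lambda u,\qquad z_i=Rs_i\quad(3\le i\le r),\qquad\text{where }\lambda=R^2+2RL_x(s)+|x_1|^2 .
\]
In Case I, this is the whole probe.

\paragraph*{\textmd{2.}} In Case II, we append $z_n=\nu v$ and $z_{n+1}=R^2v$ in order to single out one member of $\K$. Put $\beta_y=2\ip{v}{y_\ell-y_{\ell-1}}$. We choose $v$ such that $\beta_x>0$ and $\ip{v}{\cdot}$ is injective on the set consisting of $0$ and all $y_\ell-y_{\ell-1}$. For $y\in\Y_n$, define
\[
C_y=R^2-2R\ip{s_r}{y_{n-1}}+|y_n|^2-\nu\beta_y .
\]
For $y\in\K$ with $\beta_y>0$, let $\nu_y$ be the value of $\nu$ at which $C_y$ vanishes. Distinct members of $\K$ have distinct pairs $(\beta_y,\ip{s_r}{y_{n-1}})$. Hence the $\nu_y$ are polynomials in $R$ with non-constant pairwise differences.

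We replace $x$ by the member for which $\nu_y$ is eventually smallest. This does not affect Step 1. We then rescale $v$ such that $\beta_x=1$. For large $R$, every $\nu\in(\nu_x,\nu_x+1)$ satisfies $\nu=R^2+O(R)$ and
\begin{equation}\label{eq:switch}
C_x<0<C_y\qquad\text{for all }y\in\K\setminus\{x\}.
\end{equation}
If $\beta_y\ne0$, the costs of a path that aligns $z_n$ only with $y_\ell$ and of a path that aligns $z_n$ only with $y_{\ell-1}$ differ by a non-constant affine function of $\nu$. We pick $\nu\in(\nu_x,\nu_x+1)$ such that none of these finitely many differences vanishes.

\paragraph*{\textmd{3.}} We determine the candidates for optimal paths. The elements $z_1,z_2$, and in Case II also $z_n,z_{n+1}$, have norm of order $R^2$. By \eqref{eq:expand}, an additional alignment of one of them costs order $R^4$. This can be avoided, since $z_r$ can take up any surplus elements of $y$. So an optimal path aligns each of them once.

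Consequently, $z_2$ is aligned with $y_j$ for some $j\in\{1,2\}$. In Case II, $z_n$ is aligned with $y_k$ for some $k\in\{\ell-1,\ell\}$. In Case I, we put $k=\ell$ and $\beta_y=0$. Up to a term that does not depend on the path, the cost is $R^2\sigma+O(R)$ with \emph{score}
\[
\sigma=-\alpha_y\mathbf 1_{j=1}-\beta_y\mathbf 1_{k=\ell}+e,\qquad e=\sum_{i=3}^r(\deg i-1)\,|s_i|^2 .
\]
The scores do not depend on $R$, so for large $R$ every optimal path has minimal score.

For given $j\le k$, the value $e=0$ is attainable if and only if $k-j\le n-2$. This fails only for $(\ell,j,k)=(n,1,n)$. For $\ell=n$, the following paths are the unique minimizers of $e$:
\begin{itemize}
\itemsep0em
\item For $(j,k)=(1,n)$, the path $P$ that aligns $z_i$ with $y_{i-1}$ for $2\le i\le r$, and $z_r$ also with $y_r$. Here $e=1$.
\item For $(j,k)=(2,n)$, the path $Q$ that aligns $z_i$ with $y_i$ for $i\le n$. Here $e=0$.
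\item For $(j,k)=(1,n-1)$ in Case II, the path $P'$ that aligns $z_i$ with $y_{i-1}$ for $i\ge2$. Here $e=0$.
\end{itemize}
Expanding the squares gives
\begin{equation}\label{eq:diff}
c_P-c_Q=R^2+2RL_y(s)+|y_1|^2-\lambda\alpha_y,\qquad c_P-c_{P'}=C_y .
\end{equation}

\paragraph*{\textmd{4.}} We vary $z_2$ in direction $u$ and show that $J_x\ne0$. For $y=x$, the paths of minimal score are $P,Q$ in Case I and $P,Q,P'$ in Case II. By \eqref{eq:diff} and the choice of $\lambda$, we have $c_P=c_Q$. In Case II, \eqref{eq:switch} gives $c_P<c_{P'}$. Hence $P$ and $Q$ are optimal and $J_x=\alpha_x=1$.

\paragraph*{\textmd{5.}} We show that $J_y\ne0$ implies $y=x$. If $J_y\ne0$, then $\alpha_y\ne0$, and there is an optimal path with $j=1$ and another with $j=2$. They have equal scores. By the choice of $\nu$, they also agree in the term $\beta_y\mathbf 1_{k=\ell}$. The second path has $e=0$, so the first has $e=\alpha_y\ne0$. By Step 3, this means that $\ell=n$, that the first path is $P$, and that $\alpha_y=1$.

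In Case II, optimality of $P$ gives $C_y\le0$ and thus $\beta_y>0$. In both cases, the second path therefore has $k=n$ and equals $Q$. By \eqref{eq:diff},
\[
2R\,\big(L_y(s)-L_x(s)\big)+|y_1|^2-|x_1|^2=0 .
\]
Since $R$ is large, $L_y(s)=L_x(s)$, and \eqref{eq:class} gives $y\in\K$. In Case I, this means $y=x$. In Case II, the same follows from $C_y\le0$ and \eqref{eq:switch}.

\medskip
Steps 4 and 5 contradict Lemma \ref{lem:jump}.
\end{proof}

\begin{lemma}\label{lem:three}
Let $d=1$. A relation of order $3$ contains no $x\in\Y_3$ with $x_1\ne x_2$ and $x_2\ne x_3$.
\end{lemma}

\begin{proof}
Assume that there is such an $x$. We compute $D$ by Lemma \ref{lem:compact}.

\smallskip\noindent
\emph{Case 1: $x_1\ne x_3$.} Let $z=(R,a,b,R)$, where $(a,b)$ ranges over a bounded set and $R$ is large. The two exceptional paths are not optimal, so
\[
D(z,y)=(R-y_1)^2+(R-y_\ell)^2+\min_{(j,k)}\big((a-y_j)^2+(b-y_k)^2\big).
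\]
Here $(j,k)$ runs over $(1,2),(2,2),(2,3)$ if $\ell=3$, and over $(1,1),(1,2),(2,2)$ if $\ell=2$. We vary $a$ and disregard the finitely many vertical lines $a=(y_1+y_2)/2$.

Let $\ell=3$ and $c(y)=(c_1,c_2)=\frac12(y_1+y_2,\,y_2+y_3)$. Then $J_y=2|y_2-y_1|$ on the set
\[
(y_2-y_1)(a-c_1)=(y_2-y_3)(b-c_2)<0,
\]
and $J_y=0$ elsewhere. This set is empty or an open ray that starts at $c(y)$. For $\ell=2$, the same holds with the set $(y_1-y_2)(a-c)=(y_2-y_1)(b-c)<0$, where $c=(y_1+y_2)/2$. Such a ray starts on the diagonal $a=b$.

The ray of $x$ lies on a non-vertical line $\mathcal L$ and starts off the diagonal. Suppose that the ray of $y$ also lies on $\mathcal L$ and starts at $c(x)$. Then $\ell=3$, $c(y)=c(x)$, and
\[
(y_2-y_1,\,y_2-y_3)=\theta\,(x_2-x_1,\,x_2-x_3)
\]
for some $\theta$. It follows that $x_3-x_1=y_3-y_1=\theta(x_3-x_1)$. Hence $\theta=1$ and $y=x$.

So every $J_y$ with $y\ne x$ is constant on a punctured neighborhood of $c(x)$ in $\mathcal L$. In contrast, $J_x$ is zero on one side and a positive constant on the other. The left-hand side of \eqref{eq:jump} thus has different one-sided limits at $c(x)$, a contradiction.

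\smallskip\noindent
\emph{Case 2: $x=(a,b,a)$.} After a change of sign, we may assume $a>b$. We take $a$ maximal subject to $(a,b,a)\in\Y$. Let $z=(b+R,\,w,\,b-R)$ with $R>0$, and vary $z_1$. Time series of length at most two have no jump. For $y\in\Y_3$, we have $D(z,y)=(z_1-y_1)^2+(z_3-y_3)^2+\min(T_0,T_1,T_2)$, where
\[
T_0=(w-y_2)^2,\qquad T_1=(w-y_1)^2+(z_3-y_2)^2,\qquad T_2=(w-y_3)^2+(z_1-y_2)^2 .
\]
Thus $J_y\ne0$ if and only if $z_1\ne y_2$ and $T_2=\min(T_0,T_1)$. For fixed $R$ and all but finitely many $w$, this holds exactly if $y=(a',b,a')$ for some $a'$ with
\[
(w-a')^2+R^2\le(w-b)^2 .
\]
Take $w>a$ and $R^2$ slightly below $(w-b)^2-(w-a)^2$. The inequality then holds strictly for $a'=a$ and fails for the finitely many $a'<a$ that occur. A small change of $w$ avoids the exceptional values and all elements occurring in $\Y$. Now only $J_x$ is non-zero, contrary to Lemma \ref{lem:jump}.
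\end{proof}

\subsection{Distant Probes}

Fix unit vectors $s_1,\dots,s_m$. A path between $z^R(t)$ and $x$ has at least $\omega(x)=\max(m,\ell(x))$ points. Define
\[
G(t,x)=\min_{|P|=\omega(x)}\ \sum_{(i,j)\in P}\big(t_i-\ip{s_i}{x_j}\big),\qquad \Gamma(t,x)=G(t,x)-G(0,x).
\]

\begin{lemma}\label{lem:distant}
For every measure $\mu$, the limit in \eqref{eq:Lambda} exists and equals $\int\omega(x)^{p/2-1}\,\Gamma(t,x)\,d\mu(x)$. Moreover:
\begin{enumerate}
\itemsep0em
\item If $\ell(x)\le m$, then $\Gamma(t,x)=\sum_it_i$.
\item If $\ell(x)=m+1$, then $\Gamma(t,x)=\sum_it_i+\min_{l\in[m]}(t_l-S_l(x))+\max_{l\in[m]}S_l(x)$, where $S_1=0$.
\item If $\ell(x)>m+1$, then $\Gamma(t,x)$ is a bounded continuous function of the interior of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $x$ and $t$, a path $P$ has cost $|P|R^2+2R\sum_{(i,j)\in P}(t_i-\ip{s_i}{x_j})+O(1)$. Hence $D(z^R(t),x)=\omega R^2+2RG(t,x)+O(1)$ and
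\[
\delta(z^R(t),x)^p=\omega^{p/2}R^p+p\,\omega^{p/2-1}R^{p-1}G(t,x)+O(R^{p-2}).
\]
This gives the limit of the integrands in \eqref{eq:Lambda}. Applying the Euclidean triangle inequality to each $\sqrt{c_P}$ yields
\[
|\delta(z^R(t),x)-\delta(z^R(0),x)|\le\sqrt{m+\ell(x)}\,\max_i|t_i| .
\]
For $R\ge1$, both distances are $O(R+|x|)$, because lengths are bounded. So the integrands are bounded by a constant multiple of $(1+|x|)^{p-1}$, and dominated convergence applies.

If $\ell(x)\le m$, a shortest path aligns every $z_i$ once. This proves the first statement. If $\ell(x)=m+1$, the shortest paths are indexed by $l\in[m]$. Path $l$ aligns $x_j$ with $z_j$ for $j\le l$ and with $z_{j-1}$ for $j>l$. Its sum in the definition of $G$ is
\[
\sum_it_i+t_l-S_l(x)-\ip{s_1}{x_1}-\sum_{j=2}^{m+1}\ip{s_{j-1}}{x_j},
\]
which proves the second statement. If $\ell(x)>m+1$, a shortest path aligns every $x_j$ once. The first and last element then contribute the same amount to all these paths, and it cancels in $\Gamma$. Also $|\Gamma|\le\omega\max_i|t_i|$. This proves the third statement.
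\end{proof}

\subsection{Short Probes}

We construct a differential operator in $x$ that annihilates the distance to all short probes at once. The dimension count and the continuation in an exponent go back to Bernstein \cite{Bernstein}. Using such a count to eliminate variables follows Zeilberger \cite{Zeilberger}.

\begin{lemma}\label{lem:annihilate}
Let $n\ge2$ and let $U\subseteq\T_n$ be open and non-empty. There is a non-zero $\varphi\in C_c^\infty(U)$ with $\int\varphi\,dx=0$ and $\int\delta(z,x)^p\varphi(x)\,dx=0$ for all $z\in\T_{\le n-1}$. The same statement holds with $\delta(z,\hat x)$ in place of $\delta(z,x)$.
\end{lemma}

\begin{proof}
The two versions have the same proof. For $m\le n-1$, let $q_1,q_2,\dots$ be the distinct path costs, regarded as polynomials in $(z,x)\in\R^{dm}\times\R^{dn}$. Consider the non-zero polynomial
\[
f=\prod_iq_i\prod_{i<j}(q_i-q_j)
\]
and the function $\Phi_\lambda=|f|^\lambda\delta^p$. Near any point with $f\ne0$, it equals $|f|^\lambda q_i^{p/2}$ for some $i$.

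\paragraph*{\textmd{1.}} We find the operator. Let $K$ be a positive integer and $\beta$ a multi-index with $|\beta|\le K$. On $\{f\ne0\}$, we have
\begin{equation}\label{eq:deriv}
\partial_x^\beta\big(|f|^\lambda q_i^{p/2}\big)=|f|^\lambda q_i^{p/2}f^{-K}H_{i,\beta}(\lambda,z,x),
\end{equation}
where $H_{i,\beta}$ is a polynomial of degree at most $K\deg f$ in $(z,x)$. Indeed, a partial derivative $\partial$ turns $|f|^\lambda q_i^{p/2}f^{-k}H$ into
\[
|f|^\lambda q_i^{p/2}f^{-k-1}\Big((\lambda-k)H\,\partial f+\tfrac p2\,(f/q_i)H\,\partial q_i+f\,\partial H\Big),
\]
and $f/q_i$ is a polynomial.

We look for coefficients $c_{\alpha\beta}$ in the field $\R(\lambda)$, with $|\alpha|\le K$ and $1\le|\beta|\le K$, such that
\[
\sum_{\alpha,\beta}c_{\alpha\beta}\,x^\alpha H_{i,\beta}=0\qquad\text{for all $m\le n-1$ and all $i$.}
\]
Comparing monomials in $(z,x)$ gives $O(K^{d(2n-1)})$ homogeneous linear equations. The number of unknowns is of order $K^{2dn}$. So there is a non-zero solution for large $K$. After clearing denominators and dividing by a power of $\lambda$, the $c_{\alpha\beta}$ are polynomials that do not all vanish at $0$. The operator
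\[
A_\lambda=\sum_{\alpha,\beta}c_{\alpha\beta}(\lambda)\,x^\alpha\partial_x^\beta
\]
satisfies $A_0\ne0$ and $A_01=0$. Moreover, $A_\lambda\Phi_\lambda=0$ on $\{f\ne0\}$ for every $m\le n-1$.

\paragraph*{\textmd{2.}} We pass to $\lambda=0$. Let $\lambda>K+1$. By \eqref{eq:deriv}, all $x$-derivatives of $\Phi_\lambda$ up to order $K$ are $o(|f|)$ near the zeros of $f$. Hence $\Phi_\lambda$ is $K$ times continuously differentiable in $x$, and these derivatives vanish where $f=0$. For $\psi\in C_c^\infty(U)$, integration by parts gives
\begin{equation}\label{eq:parts}
\int\Phi_\lambda(z,x)\,(A_\lambda^*\psi)(x)\,dx=0,\qquad A_\lambda^*\psi=\sum_{\alpha,\beta}c_{\alpha\beta}(\lambda)(-\partial_x)^\beta(x^\alpha\psi).
\end{equation}
The integral is holomorphic in the half-plane $\operatorname{Re}\lambda>0$, so it vanishes there. If $f(z,\cdot)$ is not the zero polynomial, then $\Phi_\lambda\to\delta^p$ almost everywhere and boundedly on the support of $\psi$ as $\lambda\downarrow0$. Thus $\int\delta^pA_0^*\psi\,dx=0$ for a dense set of $z$, and by continuity for all $z\in\T_{\le n-1}$.

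Since $A_0$ is a non-zero operator with polynomial coefficients, we can choose $\psi$ such that $\varphi=A_0^*\psi\ne0$. Finally, $\int\varphi\,dx=\int\psi\,A_01\,dx=0$.
\end{proof}

\subsection{Proofs of Results from Section \ref{sec:results}}

\paragraph*{Proof of Theorem \ref{thm:id}.}
Let $a_y$ be the difference of the total weights of $y$ in the two samples, and let $\Y=\{y:a_y\ne0\}$. If the assertion fails, this is a relation of some order $n'\ge n_0$. Reversing all time series preserves $D$ and hence relations. By Lemma \ref{lem:flat}, we may therefore assume that some $x\in\Y_{n'}$ has $x_1\ne x_2$. Lemma \ref{lem:main} gives $n'=3$ and a member $y\in\Y_3$ with $y_1\ne y_2$ and $y_2\ne y_3$. From $n'\ge n_0$ we get $d=1$. This contradicts Lemma \ref{lem:three}. \qed

\paragraph*{Proof of Proposition \ref{prop:sharp}.}
Let $e$ be a unit vector. For $n=1$ consider $x=(re)$, and for $n=2$ consider $x=(-re,re)$, where $r>0$. For fixed $z$, the value $D(z,x)$ is a polynomial of degree two in $r$. This is clear if $n=1$ or $\ell(z)=1$. Otherwise, Lemma \ref{lem:compact} gives $D(z,x)=|z|^2+\ell(z)r^2+r\chi(z)$ with $\chi$ independent of $r$. The sets $\{1,5,6\}$ and $\{2,3,7\}$ have equal sizes, sums, and sums of squares. They yield the two samples.

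Now let $n=3$ and $d\ge2$, and let $e'$ be a unit vector orthogonal to $e$. Consider the eight time series
\[
x=(b-\alpha e,\ b,\ b+\gamma e),\qquad b=\eta e',\qquad\alpha,\gamma,\eta\in\{1,2\}.
\]
We split them into two samples according to the parity of $\alpha+\gamma+\eta$. It suffices to write $D(z,x)$ as a sum of terms each of which is independent of one of the three parameters. Let $m=\ell(z)$. For $m\le2$, this is achieved by $D(z,x)=|z_1-x_1|^2+|z_m-x_3|^2+\min_i|z_i-b|^2$.

For $m\ge3$, put $\zeta_i=\ip{z_i}{e}$ and
\[
U_s=\sum_{i\le s}(\alpha^2+2\alpha\zeta_i),\qquad V_t=\sum_{i\ge t}(\gamma^2-2\gamma\zeta_i),\qquad H=\min_{1\le s,\ s+2\le t\le m}(U_s+V_t).
\]
By Lemma \ref{lem:compact}, we have $D(z,x)=\sum_i|z_i-b|^2+\min(H,E,E')$, where
\[
E=U_1+V_2+|z_1-b|^2,\qquad E'=U_{m-1}+V_m+|z_m-b|^2 .
\]
Define
\[
\phi=\Big(\min_{t\ge3}V_t-V_2-|z_1-b|^2\Big)_+,\qquad\phi'=\Big(\min_{s\le m-2}U_s-U_{m-1}-|z_m-b|^2\Big)_+ .
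\]
We claim that $\min(H,E,E')=H-\phi-\phi'$. By definition of $H$, we have $E\ge H-\phi$ and $E'\ge H-\phi'$. This settles the case $\phi=\phi'=0$. If $\phi>0$, then $V_2<V_t$ for all $t\ge3$. Hence $\zeta_2+\dots+\zeta_s>0$ and therefore $U_s>U_1$ for $2\le s\le m-1$. It follows that $\phi'=0$ and $H=U_1+\min_{t\ge3}V_t=E+\phi$, as required. The case $\phi'>0$ is symmetric.

Now $H$ is independent of $\eta$, the terms $\phi$ and $\sum_i|z_i-b|^2$ are independent of $\alpha$, and $\phi'$ is independent of $\gamma$. \qed

\paragraph*{Proof of Theorem \ref{thm:inv}.}
The limit exists by Lemma \ref{lem:distant}. We differentiate an expected minimum, as in the inversion of max-characteristic functions by Falk and Stupfler \cite{Falk}. For $x\in\T_{m+1}$, Lemma \ref{lem:distant} gives
\[
\partial_1^-\Gamma\big((0,t_2,\dots,t_m),x\big)=1+\mathbf 1\{S_l(x)\le t_l\text{ for }2\le l\le m\}.
\]
The difference quotients are bounded by $2$, so we may differentiate under the integral. This proves the first statement.

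For the second statement, by linearity we may assume $F^\mu_2=\dots=F^\mu_{n-1}=0$, and we have to show $\mu^\circ=0$. Let $\mu_k$ be the restriction of $\mu$ to $\T_k$. We prove $\mu_k^\circ=0$ by downward induction on $k=n,\dots,3$.

Let $m=k-1$. Then $\Lambda=0$ for all unit vectors $s_1,\dots,s_m$. By Lemma \ref{lem:distant} and the induction hypothesis, lengths above $k$ contribute nothing to $\Lambda$. Lengths below $k$ contribute a multiple of $\sum_it_i$. Taking $\partial_1^-$ shows that
\[
\mu_k\{x:S_l(x)\le t_l\text{ for }2\le l\le m\}
\]
does not depend on $t_2,\dots,t_m$. Letting $t_2\to-\infty$ shows that it is zero. So the image of $\mu_k$ under $(S_2,\dots,S_m)$ vanishes.

We finish with the Cram\'er--Wold argument. Let $\xi_2,\dots,\xi_m\in\R^d$ be non-zero. Given a unit vector $s_1$, let $s_j$ be the reflection of $s_{j-1}$ in the hyperplane $\xi_j^\perp$. Then
\[
s_j-s_{j-1}=-2\ip{s_{j-1}}{\xi_j}\,\xi_j/|\xi_j|^2 .
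\]
Each $s_{j-1}$ is the image of $s_1$ under an orthogonal map. So all these differences are non-zero if $s_1$ avoids finitely many hyperplanes. For such $s_1$, the function $\sum_j\ip{\xi_j}{x_j}$ is a linear combination of $S_2,\dots,S_m$. Hence the Fourier transform of $\mu_k^\circ$ vanishes at $(\xi_2,\dots,\xi_m)$. By continuity it vanishes everywhere, and $\mu_k^\circ=0$. \qed

\paragraph*{Proof of Theorem \ref{thm:short}.}
Take $\varphi$ from Lemma \ref{lem:annihilate} and a probability density $\rho\in C_c^\infty(U)$ that is positive on the support of $\varphi$. For small $\varepsilon>0$, the functions $\rho\pm\varepsilon\varphi$ are probability densities with the required property. \qed

\paragraph*{Proof of Corollary \ref{cor:kernel}.}
For every measure $\mu$, Fubini's theorem gives
\[
\iint\kappa\,d\mu\,d\mu=\E\big[F^\mu(Z)^2\big],\qquad\iint\hat\kappa\,d\mu\,d\mu=\E\big[\hat F^\mu(Z)^2\big].
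\]
The functions $F^\mu$ and $\hat F^\mu$ are continuous, and $Z$ has full support in $\T_{\le M}$. So each expression vanishes if and only if the respective function vanishes on $\T_{\le M}$. The assertions about the kernels now follow from Theorem \ref{thm:id}, from Theorem \ref{thm:inv} applied to padded time series, and from Theorem \ref{thm:short}.

By the Hahn--Banach and Riesz theorems, $V$ is dense if and only if no non-zero measure $\mu$ on $B$ has $\hat F^\mu=0$ on $\T_{\le M}$. For $M\ge n+1$, Theorem \ref{thm:inv} excludes such a measure. For $M\le n-1$, Lemma \ref{lem:annihilate} provides one. \qed

\end{document}
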